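# Phase Retrieval From a Tapered Product of Two Vandermonde Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $s$ complex sinusoids is usually multiplied by a window before its Fourier magnitudes are measured. For the rectangular window, Kapetanović showed that a linear system built from $O(s)$ magnitudes leads to recovery of almost all such signals, up to a global phase and one dual solution. We ask what happens for other windows, and classify all real, even, compactly supported ones. The problem can be linearized if and only if the window is an exponential spline. At almost all frequencies, *every* amplitude vector is determined if and only if the window is not a step function. Step windows, including the rectangle, have exponentially ambiguous amplitude vectors on every frequency set. The second part of the work gives guarantees that need no genericity. With a sine taper, every signal that is $s$-sparse in the DFT basis is recovered from $24s-9$ explicit magnitudes in polynomial time, whereas the untapered problem has $2^{s-1}$ solutions. In continuous time, with a Kaiser, Slepian or truncated Gaussian window, a single periodogram determines every finite sum of sinusoids up to phase and duality, whatever its order, frequencies and amplitudes.

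## I. Introduction

Let $\mathbb T$ be the unit circle. For $z\in\mathbb T^m$, let $F(z)$ be the $n\times m$ Vandermonde matrix with entries $z_j^\nu$, $0\le\nu<n$. Our subject is the recovery of frequencies $\theta\in\mathbb T^s$ and amplitudes $g\in\mathbb C^s$ from

$$
y=|F(z)^TD_nF(\theta)g|^2,\qquad D_n=\operatorname{diag}(w_0,\dots,w_{n-1}),\qquad w_\nu=w\Big(\frac{\nu+1}{n+1}-\frac12\Big).\tag{1}
$$

Here $w$ is a *window*: a real, even, integrable function that vanishes outside $[-\frac12,\frac12]$ and is not zero almost everywhere. The continuous-time counterpart of (1), with real frequencies $a_k$, is the *periodogram*

$$
y(t)=\Big|\sum_{k=1}^s g_kW(t+a_k)\Big|^2,\qquad W(t)=\int w(\tau)e^{it\tau}\,d\tau,\qquad t\in\mathbb R,\tag{2}
$$

of the signal $x(\tau)=\sum_kg_ke^{ia_k\tau}$. The data do not change if $g$ is multiplied by a global phase or replaced by its *dual* $g^\dagger$, where $g_k^\dagger=\bar g_k\theta_k^{1-n}$ in (1) and $g_k^\dagger=\bar g_k$ in (2). We call signals related by these operations *equivalent*.

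The closest earlier work is [1], which treats $D_n=I$. There the periodogram is written as a quotient with $O(s)$ unknown coefficients, which are found from $8s-3$ samples by solving a linear system. If the $\theta_k^n$ are not all equal, almost all $g$ are then recovered up to equivalence. If they are all equal, as for DFT frequencies, a generic $g$ is one of $2^{s-1}$ solutions.

Ambiguities in one-dimensional phase retrieval come from reflecting zeros of the Fourier transform [2]. They are commonly removed by measuring several periodograms, with an exponential taper [3] or a sliding window [4]. A single periodogram suffices for spike trains and splines under non-collision conditions [5], and for low-dimensional signal sets in generic position [6]. Recovery up to conjugation was introduced in [7] for real frames. It has since been studied in Paley–Wiener space [8] and in shift-invariant spaces with compactly supported [9] or Gaussian [10] generators.

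The method of [1] rests on summing a geometric series, and so on the rectangular window. This raises two questions that we have not seen addressed. Which windows allow a linear method? For which windows can "almost all amplitudes" be replaced by "all amplitudes"?

### A. Contributions

An *exponential polynomial* is a finite sum $\sum_jp_j(\tau)e^{\lambda_j\tau}$ with polynomials $p_j$ and $\lambda_j\in\mathbb C$. A window is an *exponential spline* if, up to a null set, it consists of finitely many exponential polynomial pieces. It is a *step window* if the pieces are constant.

We call $w$ *linearizable* if, for each $s$, there is a finite-dimensional space of meromorphic functions on $\mathbb C$ such that every periodogram (2) is a quotient of two of its elements. This is the property that turns each sample into a linear equation. Our results are the following.

1. A window is linearizable if and only if it is an exponential spline. In that case $O(s)$ samples suffice.
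2. Uniqueness for all amplitudes depends only on whether $w$ is a step window.

   a. If it is not, then at almost all frequencies every $g$ is determined up to equivalence. This holds in (2), and in (1) for large $n$ if $w$ is Riemann integrable.

   b. If it is, then on every frequency set some periodogram has $2^{\Omega(s)}$ solutions.
3. With the sine window and $n\ge8s-4$, a polynomial-time algorithm recovers $\theta$ and every $g$, up to equivalence, from $24s-9$ explicit samples in (1). It works for almost all $\theta$ and for all DFT frequencies.
4. For a class of analytic windows that includes the Kaiser, Slepian and truncated Gaussian windows, (2) determines every signal up to equivalence.

Items 1 and 2 divide windows into three classes.

| Window | Linearizable | All amplitudes determined at almost all frequencies |
|---|---|---|
| Step (rectangular) | yes | no |
| Other exponential spline (sine, Hann, Hamming, Blackman, Bartlett, Tukey) | yes | yes |
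| Any other (Kaiser, Slepian, truncated Gaussian) | no | yes |

Thus the exceptional amplitudes in [1] cannot be removed by a better algorithm or a better choice of frequencies, but any non-step taper removes them. Item 3 does so explicitly, even in the DFT case. Its constant is not optimized, and unconstrained generic matrices need fewer measurements for uniqueness [11].

Item 2a compares signals on a common frequency set. Since $g$ may have zero entries, this set can be a grid of any size with unknown support. We allow competitors with arbitrary frequencies for splines and for the windows of item 4, but not for general windows. Items 1 and 4 concern the model (2), and all results assume exact data.

### B. Organization

Section II states and derives the two classifications. Section III treats the sine window and the analytic windows.

## II. Arbitrary Windows

The first result identifies the windows that allow a linear method.

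---

**R1:** A window is linearizable if and only if it is an exponential spline.

- If $w$ is an exponential spline, one linear system built from $O(s)$ samples recovers every periodogram (2). For almost all $a\in\mathbb R^s$ and all $g$ without zeros, it also recovers $a$, and no signal with a different set of at most $s$ frequencies has the same periodogram.
- Otherwise, linearization already fails for $s=2$. Moreover, for almost all $a\in\mathbb R^s$, the periodograms with frequencies $a$ span a space of dimension $s(s+1)/2$.

---

The structure found in deriving **R1** leads to the classification for uniqueness.

---

**R2:** Let $w$ be a window and $s\ge1$.

- If $w$ is not a step window, then for almost all $a\in\mathbb R^s$, any two vectors $g,g'\in\mathbb C^s$ with the same periodogram (2) are equivalent. If $w$ is also Riemann integrable and $n\ge n_0(w,s)$, the same holds in (1) for almost all $\theta\in\mathbb T^s$ and almost all $z\in\mathbb T^m$, $m\ge4s$.
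- If $w$ is a step window with $J$ jumps on $\mathbb R$, then for any distinct $a_1,\dots,a_s$ there are $2^{\lfloor(s-1)/J\rfloor}$ pairwise non-proportional vectors $g$ with the same periodogram.

---

We write $h_a(t)=h(t+a)$. Translates of $W$ by distinct real numbers are linearly independent, because a relation among them says that $xw=0$ almost everywhere. The same holds for $W^2$, the transform of $w*w$. We also use that distinct exponentials $e^{\lambda t}$ are linearly independent over $\mathbb C(t)$. All fields below are generated over $\mathbb C$.

### A. Derivation of R1

We first show that having many translates in one finitely generated field forces an addition formula.

**Lemma 1.** *Let $h$ be meromorphic on $\mathbb C$, and let $K$ be the field generated by all $h_a$, $a\in\mathbb C$. Suppose that a finitely generated field $L$ of meromorphic functions contains $h_a$ for uncountably many $a$. Then $K$ is finitely generated, and*

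$$
h(t+a)=\frac{\sum_j\alpha_j(a)\phi_j(t)}{\sum_j\beta_j(a)\phi_j(t)}\tag{3}
$$

*for some $\phi_j\in L$ and $\alpha_j,\beta_j\in K$.*

*Proof.* Uncountably many $h_a$ are quotients of polynomials of one bounded degree in the generators of $L$. Hence there are linearly independent $\phi_1,\dots,\phi_r\in L$ such that the $2r$ functions $\phi_j$, $h_a\phi_j$ are linearly dependent for uncountably many $a$.

For each $t$ that is not a pole of any $\phi_j$, consider the row $(\phi_j(t),\phi_j(t)h_t)_{j\le r}\in K^{2r}$ as a function of $a$. Any determinant formed from $2r$ such rows is a meromorphic function with uncountably many zeros, so it vanishes. The rows therefore have a common nonzero kernel vector $(-\alpha,\beta)\in K^{2r}$. Independence of the $\phi_j$ gives $\beta\ne0$ and then (3).

By (3), $h_t\in\mathbb C(\alpha,\beta)$ for all $t$ outside a countable set. The field $K_1$ generated by these $h_t$ is a subfield of a finitely generated field, so finitely many of them generate it. Translation by $c$ thus maps $K_1$ into itself for all but countably many $c$. Every complex number is a sum of two such $c$, so $K_1=K$. ∎

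The next proof follows the classical route from addition formulas to algebraic groups. It uses two published results.

- *Weil's theorem* [12]. Let $X$ be an irreducible complex variety and $\mu:X\times X\dashrightarrow X$ a commutative, associative rational map such that $(x,x')\mapsto(x,\mu(x,x'))$ is birational. Then $X$ is birational to a connected commutative algebraic group with group law $\mu$.
- *Chevalley's theorem* [13]. A connected complex algebraic group has a connected affine normal subgroup whose quotient is an abelian variety.

Recall also that a connected commutative affine group over $\mathbb C$ has the form $\mathbb C^p\times(\mathbb C^*)^q$.

**Theorem 1.** *If a finitely generated field of meromorphic functions contains $W_a$ for uncountably many $a$, then $w$ is an exponential spline.*

*Proof.* By Lemma 1, the field $K$ generated by the translates of $W$ is the function field of an irreducible variety $X$. It is invariant under translations, and under $t\mapsto-t$ because $W$ is even. Since $W$ has exponential type, each element of $K$ has Nevanlinna characteristic $O(r)$.

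Let $K^{(t)}$, $K^{(a)}$, $K^{(t+a)}$ be the copies of $K$ in the indicated variables. A sum $\sum_jh_j(t)\tilde h_j(a)$ vanishes only if $\sum_jh_j\otimes\tilde h_j=0$, so the compositum $K^{(t)}K^{(a)}$ is the function field of $X\times X$. Lemma 1, applied to each $h\in K$ with $L=K$, gives $K^{(t+a)}\subset K^{(t)}K^{(a)}$. This inclusion defines a commutative, associative rational map $\mu$. Substituting $(t+a,-t)$ for $(t,a)$ gives $K^{(a)}\subset K^{(t+a)}K^{(t)}$, which is the birationality condition. By Weil's theorem we may take $X$ to be a group $G$.

Evaluating the coordinate functions of an affine open subset of $G$ at $t$ gives a holomorphic map $\varphi$ into $G$, defined off a discrete subset of $\mathbb C$. Its image is Zariski dense, and $\varphi(t+a)=\varphi(t)+\varphi(a)$ wherever the terms are defined. This identity extends $\varphi$ to a holomorphic homomorphism $\mathbb C\to G$.

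Suppose that $G$ has an abelian variety of positive dimension as a quotient, and embed that variety in projective space. On it, the Fubini–Study form is cohomologous to a translation-invariant Kähler form. The latter pulls back, under the nonconstant homomorphism induced by $\varphi$, to a positive multiple of the area form on $\mathbb C$. The characteristic of this curve therefore grows like $r^2$. This is impossible, since its affine coordinates lie in $K$.

Hence $G=\mathbb C^p\times(\mathbb C^*)^q$, and the coordinates of $\varphi$ are linear functions and exponentials. It follows that $AW=B$ for exponential polynomials $A\ne0$ and $B$. Grouping terms by the real part $\rho$ of the exponent gives

$$
\sum_\rho e^{\rho t}(A_\rho W-B_\rho)=0,
$$

where $A_\rho,B_\rho$ have purely imaginary exponents. Each bracket is the Fourier transform of a compactly supported distribution, and is polynomially bounded on $\mathbb R$. If some bracket were nonzero, the nonzero one with largest $\rho$ would decay exponentially as $t\to+\infty$. But a nonzero transform $H$ of this kind satisfies $\int\log|H(t)|(1+t^2)^{-1}dt>-\infty$ [14]. So all brackets vanish.

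Choose $A_\rho\ne0$. After multiplication by an exponential, it equals $\sum_jp_j(t)e^{i\sigma_jt}$ with $0=\sigma_0<\sigma_1<\cdots$ and $p_0\ne0$. Inverting the transform shows that, outside a finite set,

$$
p_0(i\partial)w(\tau)=-\sum_{j\ge1}p_j(i\partial)w(\tau-\sigma_j)
$$

in the sense of distributions. If the sum is empty, we are done. Otherwise, whenever $w$ has finitely many exponential polynomial pieces on $(-\infty,b)$, this differential equation shows the same on $(-\infty,b+\sigma_1)$. Starting from $b=-\frac12$, finitely many steps cover the support. ∎

If $w$ is linearizable for $s=2$, then all the functions

$$
4WW_a=(W+W_a)^2-(W-W_a)^2,\qquad a\in\mathbb R\setminus\{0\},
$$

lie in one finitely generated field. Adjoining $W$ and applying Theorem 1 shows that $w$ is an exponential spline.

For fixed frequencies, the periodograms have the same span as the products $W_{a_k}W_{a_l}$. The next theorem therefore completes the second item of **R1**.

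**Theorem 2.** *If $w$ is not an exponential spline, then for almost all $a\in\mathbb R^s$ the products $W_{a_k}W_{a_l}$, $k\le l$, are linearly independent.*

*Proof.* Their Gram determinant on $[0,1]$ is real analytic in the frequencies, so one good choice suffices. We use induction, the case $s=1$ being clear.

Let $a_1,\dots,a_{s-1}$ be a good choice. Let $V$ be the span of the corresponding translates and $V_2$ the span of their products. Suppose that no real number $b$ extends this choice. Then for each $b$ there is a relation

$$
\gamma W_b^2+AW_b+C=0,\qquad 0\ne(\gamma,A,C)\in\mathbb C\times V\times V_2.\tag{4}
$$

Fix a real $c$ different from all $a_k-a_l$. Let $L$ be the field generated by $V$ and its translate by $-c$. By Theorem 1, for all but countably many $b$, neither $W_b$ nor $W_{b+c}$ lies in $L$. For such $b$, the relations (4) at $b$ and at $b+c$ have $\gamma\ne0$, and we scale both to have $\gamma=1$. Translating the second by $-c$ and subtracting gives

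$$
(A-\tilde A_{-c})W_b+(C-\tilde C_{-c})=0,\qquad \tilde A\in V,\quad\tilde C\in V_2.
$$

The coefficients lie in $L$, so $A=\tilde A_{-c}$. The two sides are combinations of disjoint sets of translates of $W$, so $A=0$. Thus $W_b^2\in V_2$ for infinitely many $b$, which contradicts the independence of the translates of $W^2$. ∎

Now let $w$ be an exponential spline. Integrating each piece gives

$$
W(t)=\sum_{j=1}^Je^{i\tau_jt}R_j(t),\tag{5}
$$

with distinct real $\tau_j$ and nonzero rational functions $R_j$ that vanish at infinity. Since $W$ is entire, $J\ge2$. Let $\Pi$ be the monic least common denominator of the $R_j$, and put $d=\deg\Pi$. The representation (5) is unique and $W$ is even, so the roots of $\Pi$ are symmetric about $0$. Hence $d=1$ holds exactly when $\Pi=t$, that is, when $w$ is a step window.

Call $a$ *separated* if the polynomials $\Pi_{a_k}$ are pairwise coprime. This excludes only finitely many hyperplanes.

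Let $\mathcal A$ be the $\mathbb C$-algebra generated by $t$ and the $e^{\pm i\tau_jt}$. The $\tau_j$ generate a free abelian group, so $\mathcal A$ is a Laurent polynomial ring over $\mathbb C[t]$. It has unique factorization, and each $t-\zeta$ is prime. Degrees in $\mathcal A$ refer to the polynomial variable $t$. Put

$$
v=\prod_k\Pi_{a_k},\qquad E_k=vW_{a_k}\in\mathcal A.
$$

Then $\deg E_k<ds$. For separated $a$, we also have

$$
\Pi_{a_k}\mid E_l\quad(l\ne k),\qquad\qquad t-\zeta\nmid E_k\quad\text{whenever }\Pi_{a_k}(\zeta)=0.\tag{6}
$$

**Theorem 3.** *The first item of **R1** holds with at most $J^2(4ds+1)$ samples.*

*Proof.* Let $U_r$ be the span of the functions $t^\ell e^{i(\tau_j-\tau_{j'})t}$, $0\le\ell\le r$. Both $v^2$ and

$$
v^2y=\Big(\sum_kg_kE_k\Big)\Big(\sum_k\bar g_kE_k\Big)\tag{7}
$$

lie in $U_{2ds}$, so $w$ is linearizable.

Take $m=\dim U_{4ds}$ real points $t_j$ on which no nonzero element of $U_{4ds}$ vanishes. Almost any choice works, since the interpolation determinant is a nonzero analytic function. Solve

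$$
y(t_j)q(t_j)=u(t_j),\qquad 1\le j\le m,
$$

for $u\in U_{2ds}$ and a polynomial $q$ of degree at most $2ds$. A nonzero solution exists. For any such solution, $q\cdot v^2y-v^2u\in U_{4ds}$ vanishes at all $t_j$. Hence $q\ne0$ and $y=u/q$.

Suppose that $a$ is separated and $g$ has no zeros. By (6), no linear factor of $v$ divides (7). So $v^2$ is the least polynomial denominator of $y$, and we obtain it by cancelling common polynomial factors in $u/q$. The smallest $a_k$ is the largest real part of a root of $\Pi$ minus that of a root of $v$. Dividing $v$ by the corresponding $\Pi_{a_k}$ and repeating gives all the frequencies.

Finally, let another signal with at most $s$ frequencies, and corresponding polynomial $\tilde v$, have the same periodogram. Then $v^2\mid\tilde v^2$ and $\deg\tilde v\le ds$. So $\tilde v=v$, and the frequencies agree. ∎

### B. Derivation of R2

Call functions $f_1,\dots,f_s$ *rigid* if no nonzero complex quadratic form $q$ of rank at most four satisfies $q(f_1,\dots,f_s)=0$. This is a complex version of the criterion in [7, Theorem 2.3].

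Rigidity of the $W_{a_k}$ implies uniqueness. Indeed, put $\ell_g(X)=\sum_kg_kX_k$. If $g$ and $g'$ have the same periodogram, then

$$
q=\ell_g\ell_{g^\dagger}-\ell_{g'}\ell_{g'^\dagger}\tag{8}
$$

vanishes on the translates, so $q=0$. Unique factorization shows that $g'$ is a multiple of $g$ or $g^\dagger$, and the multiple has modulus one.

Theorem 2 gives rigidity for windows that are not exponential splines. For splines it does not apply, since the products span only $O(s)$ dimensions. We begin that case by excluding reflections of finitely many zeros.

**Lemma 2.** *Let $w$ be an exponential spline with $d\ge2$. For almost all $a\in\mathbb R^s$, any two elements of $\operatorname{span}\{W_{a_k}\}$ that are linearly dependent over $\mathbb C(t)$ are linearly dependent over $\mathbb C$.*

*Proof.* Assume $s\ge2$. If the $R_j$ are not all proportional, number them so that $R_1,R_2$ are linearly independent. Otherwise $R_2=cR_1$, and the denominator of $R_1$ has degree $d\ge2$.

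For $(a,\chi)\in\mathbb C^{2s}$, put $e_k=(R_1(t+a_k),\chi_kR_2(t+a_k))$. Let $\mathcal Z$ be the set of $(a,\chi)$ for which

$$
\det\Big(\sum_k\alpha_ke_k,\ \sum_k\beta_ke_k\Big)\equiv0\tag{9}
$$

for some linearly independent $\alpha,\beta\in\mathbb C^s$. After clearing denominators, (9) is a polynomial condition on $(a,\chi)$ and $\alpha\wedge\beta$. The Grassmannian is projective, so $\mathcal Z$ is Zariski closed.

If the lemma fails at $a$, comparing the coefficients of $e^{i\tau_1t}$ and $e^{i\tau_2t}$ shows that $(a,\chi)\in\mathcal Z$ with $\chi_k=e^{i(\tau_2-\tau_1)a_k}$. Under this substitution, a nonzero polynomial in $(a,\chi)$ becomes a nonzero analytic function of $a$. It therefore suffices to prove $\mathcal Z\ne\mathbb C^{2s}$.

Suppose the contrary. In the independent case take $\chi_k=1$. In the proportional case take $\chi_k=a_k/c$ and add $t$ times the first coordinate to the second, which leaves (9) unchanged. In both cases $e_k=(A(t+a_k),B(t+a_k))$, where $A=R_1$, and $B=R_2$ or $B=tR_1$ respectively.

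Set $a_k=(k-1)\epsilon$ and replace the $e_k$ by their successive divided differences. Choose the two coefficient vectors orthonormal in these coordinates, and let $\epsilon\to0$ along a subsequence. We obtain linearly independent polynomials $P_1,P_2$ with

$$
P_1(\partial)A\cdot P_2(\partial)B-P_2(\partial)A\cdot P_1(\partial)B=0.\tag{10}
$$

After recombining them, we may assume that their lowest-order terms are $\partial^j$ and $\partial^l$, with $j<l$.

Let $b=B(\infty)$. If $b\ne0$, then $B=tA$ and $A\sim b/t$. If also $j=0$, the left side of (10) equals $\pm\,l!\,b^2t^{-l-1}+O(t^{-l-2})$, a contradiction.

In all other cases we may replace $B$ by $B-b$ in (10). Then $A$ and $B$ vanish at infinity. They are linearly independent, because $tR_1-b=\lambda R_1$ would give $R_1=b/(t-\lambda)$. After a constant invertible recombination, $A\sim t^{-\mu}$ and $B\sim t^{-\nu}$ with $1\le\mu<\nu$. The coefficient of $t^{-\mu-\nu-j-l}$ in (10) is

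$$
\pm\big[(\mu)_j(\nu)_l-(\mu)_l(\nu)_j\big],
$$

where $(\mu)_j=\mu(\mu+1)\cdots(\mu+j-1)$. It is nonzero, since $(\nu)_j/(\mu)_j$ increases strictly with $j$. This contradicts (10). ∎

A degree count now reduces every ambiguity to the kind just excluded.

**Theorem 4.** *Let $w$ be an exponential spline. If $a$ is separated and satisfies the conclusion of Lemma 2, then the $W_{a_k}$ are rigid.*

*Proof.* Every quadratic form of rank at most four can be written $q(X)=\det(\sum_kM_kX_k)$ with $M_k\in\mathbb C^{2\times2}$. Suppose that $q$ vanishes on the translates. Both hypotheses pass to subsets of the frequencies, so we may assume that every $M_k$ is nonzero.

The matrix $U=\sum_kM_kE_k$ is nonzero and singular. By unique factorization, $U=GH^T$ with $G,H\in\mathcal A^2$. Defining the degree of a vector as the largest degree of its entries, we have $\deg G+\deg H<ds$. Transposing if necessary, assume $2\deg H<ds$.

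Fix $k$ and a root $\zeta$ of $\Pi_{a_k}$. By (6), $U\equiv M_kE_k$ modulo $\Pi_{a_k}$. Reducing modulo $t-\zeta$ shows that $\det M_k=0$, and that some entry of $G$ is not divisible by $t-\zeta$. Choose $\kappa_k\ne0$ with $M_k\kappa_k=0$. Then $\Pi_{a_k}$ divides $G\,(H^T\kappa_k)$, and applying the preceding observation at each root gives

$$
\Pi_{a_k}\mid H^T\kappa_k.
$$

Write $H=\sum_\sigma h_\sigma(t)e^{i\sigma t}$ with $h_\sigma\in\mathbb C[t]^2$. Then $\Pi_{a_k}$ divides every $h_\sigma^T\kappa_k$, and hence every $\det(h_\sigma,h_{\sigma'})$. These determinants are thus divisible by $v$, but have degree less than $ds$. So they vanish.

It follows that $H^T\kappa=0$, and so $U\kappa=0$, for some nonzero $\kappa\in\mathbb C(t)^2$. The entries of a nonzero row of $U/v$ lie in $\operatorname{span}\{W_{a_k}\}$ and are dependent over $\mathbb C(t)$. By hypothesis they are dependent over $\mathbb C$. The kernel of that row is one-dimensional, so $\kappa$ can be taken constant. Independence of the translates now gives $M_k\kappa=0$ for all $k$, and therefore $q=0$. ∎

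This proves the first item of **R2** for the model (2). We next pass to finite $n$.

**Corollary 1.** *The first item of **R2** holds for the model (1).*

*Proof.* Put $P(z)=\sum_\nu w_\nu z^\nu$ and $N=n+1$. The Riemann sums

$$
W^{(n)}(t)=N^{-1}e^{-it(n-1)/(2N)}P(e^{it/N})
$$

converge to $W(t)$. Fix $a$ for which the $W_{a_k}$ are rigid. The forms of unit norm and rank at most four make up a compact set, so the $W^{(n)}_{a_k}$ are rigid for all large $n$. Hence so are the polynomials $P(\theta_kz)$ with $\theta_k=e^{ia_k/N}$.

The nonzero forms of rank at most four define a projective variety. The $\theta\in\mathbb C^s$ for which the $P(\theta_kz)$ are not rigid therefore form a Zariski closed set. We have just seen that it is proper, so it meets $\mathbb T^s$ in a null set.

Fix $\theta$ outside this set. On $\mathbb T$ we have $\overline{P(z)}=z^{1-n}P(z)$. Equality of the measurements thus says that the form (8) satisfies

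$$
q\big(P(\theta_1z_j),\dots,P(\theta_sz_j)\big)=0,\qquad 1\le j\le m.
$$

These are linear conditions on a cone of dimension at most $4s$. Impose them one at a time. By rigidity, all but finitely many choices of the next $z_j$ lower the dimension of each remaining component of positive dimension. After $4s$ steps, only $q=0$ remains. ∎

**Proposition 1.** *The second item of **R2** holds.*

*Proof.* For a step window, $W(t)=t^{-1}\sum_{j=1}^Jc_je^{i\tau_jt}$. Thus

$$
\sum_kg_kW_{a_k}=\sum_jc_je^{i\tau_jt}f_j(t),\qquad f_j(t)=\sum_k\frac{g_ke^{i\tau_ja_k}}{t+a_k}.
$$

Choose a set $Z$ of $\lfloor(s-1)/J\rfloor$ points in the upper half-plane. Requiring all $f_j$ to vanish on $Z$ imposes at most $s-1$ linear conditions, so some $g\ne0$ satisfies them. For $S\subset Z$, put

$$
B_S(t)=\prod_{\zeta\in S}\frac{t-\bar\zeta}{t-\zeta},\qquad g_k^S=B_S(-a_k)g_k.
$$

Each $B_Sf_j$ vanishes at infinity, and its only poles are simple ones among the $-a_k$. Comparing residues shows that it is the function $f_j$ belonging to $g^S$. Since $|B_S|=1$ on $\mathbb R$, all $g^S$ have the same periodogram. They are pairwise non-proportional because the $B_S$ are. ∎

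The same construction works in (1). There $J$ is the number of nonzero terms $c_jz^{n_j}$ of $(1-z)P(z)$, the functions are $f_j=\sum_kg_k\theta_k^{n_j}/(1-\theta_kz)$, and the factors are $(1-\bar\zeta z)/(z-\zeta)$ with $|\zeta|<1$. In the setting of [1] we have $J=2$, so every choice of $s$ distinct frequencies has an instance with at least $2^{\lfloor(s-1)/2\rfloor}$ solutions.

## III. Explicit Windows

The frequency sets in **R2** are not explicit, and neither is $n_0$. For the sine window both can be made so.

---

**R3:** Let $w_\nu=\sin\frac{\pi(\nu+1)}{n+1}$ and $n\ge8s-4$. For each of three distinct $\gamma\in\mathbb T$, take $8s-3$ distinct samples with $z_j^{n+1}=\gamma$. There is a set $\Theta\subset\mathbb T^s$ of full measure, containing every vector of distinct $n$th roots of unity, with the following property. For every $\theta\in\Theta$ and every $g\in\mathbb C^s$, the frequencies with $g_k\ne0$ and their amplitudes are recovered from (1), up to equivalence, with $O(\mathrm{poly}(s)+s\log n)$ operations.

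---

Arithmetic and polynomial root finding are treated as exact, as in [1]. The term $s\log n$ accounts for computing the powers $\theta_k^{n+1}$.

For the last result, let $\mathcal B$ be the class of functions that, for some $\epsilon,C>0$, are holomorphic and bounded by $Ce^{C|\tau|}$ in the region

$$
\Omega=\{\tau:\ |\operatorname{Im}\tau|<\epsilon(1+|\operatorname{Re}\tau|)\}.
$$

---

**R4:** Let the window $w$ be the restriction to $[-\frac12,\frac12]$ of a function $\phi\in\mathcal B$ that is not an exponential polynomial.

- Any two finite sums of sinusoids with the same periodogram (2) are equivalent.
- For almost every choice of $6s+1$ real sample points, the samples determine every signal with at most $s$ frequencies, among all such signals, up to equivalence.

---

The class $\mathcal B$ contains the Kaiser function $I_0(\beta\sqrt{1-4\tau^2})$, the Slepian function, the Gaussian $e^{-\beta\tau^2}$ and the Cauchy function $(1+\beta\tau^2)^{-1}$, where $\beta>0$. Each tends to zero at both ends of the real axis, so none is an exponential polynomial.

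### A. Derivation of R3

Put $N=n+1$, $\omega=e^{i\pi/N}$ and $c=\sin(\pi/N)$. Summing two geometric series gives

$$
\sum_\nu w_\nu z^\nu=(1+z^N)R(z),\qquad R(z)=\frac{c}{(1-\omega z)(1-\bar\omega z)}.
$$

The measurements are therefore values of $|A_g+z^NB_g|^2$, where

$$
A_g(z)=\sum_kg_kR(\theta_kz),\qquad B_g(z)=\sum_kg_k\theta_k^NR(\theta_kz).
$$

Let $\Theta$ consist of the $\theta\in\mathbb T^s$ such that

(i) the $2s$ numbers $\omega^{\pm1}\theta_k$ are distinct, and

(ii) $A_gB_{g'}=A_{g'}B_g$ holds only for linearly dependent $g,g'$.

**Lemma 3.** *The set $\Theta$ contains every vector of distinct $n$th roots of unity and has full measure.*

*Proof.* Let the $\theta_k$ be distinct with $\theta_k^n=1$. Since $\omega^2$ has order $n+1$, (i) holds. Also $\theta_k^N=\theta_k$. With $\psi_g(z)=\sum_kg_k/(1-\theta_kz)$, this gives

$$
A_g-\bar\omega zB_g=c\,\psi_g(\omega z),\qquad A_g-\omega zB_g=c\,\psi_g(\bar\omega z).
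$$

If $g\ne0$ and $A_gB_{g'}=A_{g'}B_g$, it follows that $\psi_{g'}/\psi_g$ is invariant under $z\mapsto\omega^2z$. It is then a rational function of $z^N$. Its degree is at most $s-1<N$, so it is constant, which proves (ii).

As in Lemma 2, failure of (i) or (ii) is a Zariski closed condition on $\theta$. We have shown that it is proper, so it defines a null set in $\mathbb T^s$. ∎

For a rational function $h$, write $h^*(z)=\overline{h(1/\bar z)}$. The algorithm below takes the use of shifted harmonics and of a quadratic equation from [1]. Step 5 replaces the matching of roots in [1], which requires generic amplitudes.

---

**R3-Alg:**

*Input:* $s$, $n$, the samples $z_j$ and the measurements $y_j$.

*Assumptions:* Those of **R3**.

*Output:* The active frequencies and their amplitudes, up to equivalence.

1. For each $\gamma$, find a nonzero solution of $y_jQ(z_j)=L(z_j)$ on the samples with $z_j^N=\gamma$. Here $Q$ and $L$ are Laurent polynomials with exponents of modulus at most $2s$ and $2s-2$. Put $y_\gamma=L/Q$.
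2. Solve the three equations $y_\gamma=S+\gamma T+\gamma^{-1}T^*$ for $S,T,T^*$. If $T=0$, output the zero signal.
3. List the poles of $T$. Choose $\zeta$ on the list such that $\omega^{-2}\zeta$ is not on it. Record the frequency $\overline{\omega\zeta}$, delete $\zeta$ and $\omega^2\zeta$, and repeat until the list is empty.
4. Find a rational function $X$ with $X^2-SX+TT^*=0$.
5. On the recorded frequencies, solve the linear system $XB_{g'}=TA_{g'}$ for $g'\ne0$. Scale $g'$ so that $A_{g'}A_{g'}^*=X$, and output it.

---

**Theorem 5.** ***R3-Alg** is correct and has the complexity stated in **R3**.*

*Proof.* Let $v=\prod_k(1-\omega\theta_kz)(1-\bar\omega\theta_kz)$ and $u_\gamma=v(A_g+\gamma B_g)$. These are polynomials of degrees at most $2s$ and $2s-2$. At each sample with $z_j^N=\gamma$, including any zero of $v$, we have $y_j\,(vv^*)(z_j)=(u_\gamma u_\gamma^*)(z_j)$. So step 1 has a nonzero solution.

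For any nonzero solution, $Qu_\gamma u_\gamma^*-Lvv^*$ has exponents of modulus at most $4s-2$ and has $8s-3$ zeros on $\mathbb T$. It therefore vanishes, which gives $Q\ne0$ and $y_\gamma=(A_g+\gamma B_g)(A_g+\gamma B_g)^*$. Step 2 is an invertible Vandermonde system, with solution

$$
S=A_gA_g^*+B_gB_g^*,\qquad T=B_gA_g^*.
$$

By (i), the poles of $T$ form disjoint pairs $\{\bar\omega\bar\theta_k,\omega\bar\theta_k\}$, one for each $g_k\ne0$. There are fewer than $N$ poles, so the point $\zeta$ in step 3 exists. It must be the first member of its pair.

The roots in step 4 are $A_gA_g^*$ and $B_gB_g^*$. For the first root, the system in step 5 reads $A_gB_{g'}=B_gA_{g'}$, so $g'$ is a multiple of $g$ by (ii). For the second, note that $R^*=z^2R$ gives

$$
A_g^*=z^2B_{g^\dagger},\qquad B_g^*=z^2A_{g^\dagger}.
$$

The system then reads $A_{g^\dagger}B_{g'}=B_{g^\dagger}A_{g'}$, so $g'$ is a multiple of $g^\dagger$. In both cases the scaling makes the multiple unimodular. All polynomial degrees and system sizes are $O(s)$. ∎

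### B. Derivation of R4

The class $\mathcal B$ is closed under differentiation, after decreasing $\epsilon$, and under multiplication by finite sums of sinusoids. For $p\in\mathcal B$ and real $\xi$, put

$$
\mathcal L_\xi^\pm p(t)=\int_0^{\pm\infty}p(\xi+\tau)e^{it\tau}\,d\tau,
$$

at first for large $\pm\operatorname{Im}t$. Rotating the path through small angles continues these functions to sectors

$$
S^+=\{|t|\ge r_0,\ -\eta\le\arg t\le\pi+\eta\},\qquad S^-=-S^+,
$$

with $\eta>0$. Repeated integration by parts gives the uniform asymptotic expansion

$$
\mathcal L_\xi^\pm p(t)\sim\sum_{r\ge0}p^{(r)}(\xi)(i/t)^{r+1},\qquad t\to\infty\text{ in }S^\pm.\tag{11}
$$

For $\mathcal L^+$, the same holds at any $\xi\in\Omega$ with $\operatorname{Re}\xi\ge0$. Each half-plane $\operatorname{Im}t\ge-M$ lies in $S^+$ apart from a bounded set.

Write $F_p(t)=\int_{-1/2}^{1/2}p(\tau)e^{it\tau}d\tau$. Then

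$$
F_p=e^{-it/2}\mathcal L^\pm_{-1/2}p-e^{it/2}\mathcal L^\pm_{1/2}p\qquad\text{on }S^\pm.\tag{12}
$$

We first show that, up to duality, only finitely many zeros can be reflected within $\mathcal B$.

**Lemma 4.** *Let $p,q\in\mathcal B$ be nonzero, with $|F_p|=|F_q|$ on $\mathbb R$. After possibly replacing $q(\tau)$ by $\overline{q(-\bar\tau)}$, the quotient $F_q/F_p$ is rational.*

*Proof.* Let $p_0,p_1$ be the formal series (11) at $\xi=-\frac12,\frac12$, and define $q_0,q_1$ likewise. All four are nonzero. In this proof a star conjugates the coefficients of a series. As $t\to+\infty$,

$$
|F_p|^2\sim p_0p_0^*+p_1p_1^*-e^{it}p_1p_0^*-e^{-it}p_0p_1^*.
$$

Such an expansion is unique, so

$$
p_0p_0^*+p_1p_1^*=q_0q_0^*+q_1q_1^*,\qquad p_1p_0^*=q_1q_0^*.
$$

The pairs $\{p_0p_0^*,p_1p_1^*\}$ and $\{q_0q_0^*,q_1q_1^*\}$ have the same sum and product, so they coincide. The replacement in the statement conjugates $F_q$ on $\mathbb R$ and changes $(q_0,q_1)$ to $(-q_1^*,-q_0^*)$. We may therefore assume $p_0p_0^*=q_0q_0^*$. Division gives $p_1q_0=p_0q_1$.

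This formal identity says that the convolutions

$$
\int_0^\tau p(\tfrac12+\sigma)\,q(-\tfrac12+\tau-\sigma)\,d\sigma
\quad\text{and}\quad
\int_0^\tau p(-\tfrac12+\sigma)\,q(\tfrac12+\tau-\sigma)\,d\sigma
$$

have the same Taylor series at $0$. Both are real analytic on $\mathbb R$, so they are equal there. Transforming over each half-line gives

$$
\mathcal L^\pm_{1/2}p\cdot\mathcal L^\pm_{-1/2}q=\mathcal L^\pm_{-1/2}p\cdot\mathcal L^\pm_{1/2}q.
$$

By (12), $F_q/F_p=\mathcal L^\pm_{-1/2}q\,/\,\mathcal L^\pm_{-1/2}p$ on $S^\pm$. By (11), the right side is polynomially bounded for large $|t|$. The two sectors cover a neighborhood of infinity, so the meromorphic function $F_q/F_p$ is rational. ∎

A rational quotient will give a differential equation for the window, which the next lemma rules out.

**Lemma 5.** *Suppose that $\phi\in\mathcal B$ satisfies*

$$
\sum_ke^{ia_k\tau}P_k(\partial)\phi=0\tag{13}
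$$

*with distinct real $a_k$ and polynomials $P_k$ that are not all zero. Then $\phi$ is an exponential polynomial.*

*Proof.* Let $A=\mathcal L_0^+\phi$. Transforming (13) shows that $\sum_kP_k(-i(t+a_k))A(t+a_k)$ is a polynomial. Solving for the nonzero term with smallest $a_k$ gives

$$
A(t)=\rho_0(t)+\sum_{k\ge1}\rho_k(t)A(t+b_k),\qquad b_k>0,
$$

with rational $\rho_k$.

In each half-plane $\operatorname{Im}t>-M$, the function $A$ is holomorphic for large $\operatorname{Re}t$, and the recurrence continues it meromorphically to the left. We obtain a meromorphic function on $\mathbb C$. It agrees with $A$ for large $\operatorname{Im}t$, and hence on all of $S^+$. Its poles lie outside $S^+$ and on the finitely many horizontal lines through the poles of the $\rho_k$. They form a bounded set, so there are finitely many.

Choose a polynomial $P\ne0$ such that $P(-it)A(t)$ is entire, and put $\psi=P(\partial)\phi$. Then $\mathcal L_0^+\psi$ is entire. So is every $\mathcal L_\xi^+\psi^{(r)}$, because differentiation multiplies the transform by $-it$ and adds a constant, and

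$$
e^{i\xi t}\mathcal L_\xi^+\psi=\mathcal L_0^+\psi-\int_0^\xi\psi(\tau)e^{it\tau}\,d\tau.
$$

By (11), these entire functions are $O((1+|t|)^{-1})$ in every half-plane $\operatorname{Im}t\ge-M$. The Paley–Wiener theorem for the Hardy space of a half-plane gives

$$
e^{M\tau}\psi^{(r)}(\xi+\tau)\in L^2(0,\infty)\qquad\text{for all }M,r.\tag{14}
$$

Quotients of finite sums of sinusoids form a field that is closed under differentiation. By (13), the derivatives of $\phi$ span a finite-dimensional space over this field. The derivatives of $\psi$ lie in that space, so

$$
\sum_{r=0}^\ell c_r(\tau)\psi^{(r)}(\tau)=0
$$

for finite sums of sinusoids $c_r$ with $c_\ell\ne0$. If $\ell=0$, then $\psi=0$.

Otherwise, take a horizontal line high enough that the lowest frequency of $c_\ell$ dominates its other terms. On that line all $c_r/c_\ell$ are bounded. Choose $\xi$ on the line, far enough to the right for (14) to apply. By Grönwall's inequality, the vector $(\psi,\dots,\psi^{(\ell-1)})(\xi+\tau)$ either vanishes identically or has norm at least $ce^{-C\tau}$ for $\tau\ge0$, with $c>0$. The second alternative contradicts (14). Hence $P(\partial)\phi=0$. ∎

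**Theorem 6.** *Both items of **R4** hold.*

*Proof.* Let $x=\sum_kg_ke^{ia_k\tau}$ and $\tilde x=\sum_k\tilde g_ke^{ia_k\tau}$ have the same periodogram, with both sums written over the union of their frequency sets. If one signal is zero, so is the other. Otherwise apply Lemma 4 to $p=x\phi$ and $q=\tilde x\phi$. Since $\phi$ is real and even, the replacement in that lemma is passage to the dual signal.

We may thus assume $Q_1F_q=Q_2F_p$ for nonzero polynomials $Q_1,Q_2$. Inverting the transform gives $Q_1(i\partial)q=Q_2(i\partial)p$ on $(-\frac12,\frac12)$, and by analyticity on $\Omega$. Explicitly,

$$
\sum_ke^{ia_k\tau}\,(\tilde g_kQ_1-g_kQ_2)(i\partial-a_k)\,\phi=0.
$$

By Lemma 5, $\tilde g_kQ_1=g_kQ_2$ for every $k$. So $Q_2/Q_1$ is a constant and $\tilde g$ is that multiple of $g$. Equality of the periodograms makes the constant unimodular. This proves the first item.

For the second we use a theorem of Sontag [15, Theorem 2]. If $\beta:\mathbb R^r\times\mathbb R\to\mathbb R$ is real analytic, then for almost every choice of $2r+1$ points $t_j$, any two functions $\beta(X,\cdot)$ and $\beta(X',\cdot)$ that agree at all $t_j$ are identical. Apply this to (2), with the $r=3s$ real parameters $(a,\operatorname{Re}g,\operatorname{Im}g)$. ∎

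The exclusion of exponential polynomials in **R4** cannot be dropped, and neither can "almost all frequencies" in **R2**. Take the Hann window $w=\cos^2\pi\tau$ and $h=(1+ie^{i\tau})\cos^3\pi\tau$. Both $h'+h$ and $h'-h$ equal $w$ times a finite sum of sinusoids. Their transforms $(\pm1-it)F_h$ have the same modulus on $\mathbb R$. The two signals are inequivalent, since these transforms are not proportional and $F_h$ is not a constant multiple of a real function.
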